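\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\se}{\sigma_\varepsilon^2}
\newcommand{\oP}{o_{\P}(1)}

\title{A Short Proof of the Risk Formulas for Pooled and Ensembled\\
Ridge Regression Under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When training data arrive in clusters, a regression can be fit once to all of
the data, or fit within each cluster and then averaged. Ramchandran and
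Mukherjee (2026) determined the asymptotic prediction risk of both procedures
when the clusters differ in their covariate means. Their formulas cover ridge
and ridgeless regression under fixed and random effects. We give a short,
elementary proof of all of them. The matrix that carries the mean shifts in
these formulas is the usual deterministic equivalent, with the second-moment
matrix in place of the covariance. The data therefore never need to be
centered, and one leave-one-out calculation handles every positive penalty.
The ridgeless case follows from distances between random vectors and
subspaces, without a theorem on the smallest singular value. We quote only the
Efron--Stein inequality and a small-ball inequality for a single random vector.
\end{abstract}

\section{Introduction}

Training sets are often assembled from several studies, sites or batches whose
covariates follow different distributions. The analyst can \emph{pool} the
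sources and fit one model, or build an \emph{ensemble} by averaging models fit
to the individual sources. \citet{RM} compare these choices for ridge
regression in proportional dimensions, with a common linear outcome model and
cluster-specific covariate means. Their main result is a pair of asymptotic
risk formulas, one for each procedure (their Theorems 2.3 and 2.5).

The difficult case is that of a fixed coefficient vector, where the means
survive in the limit. Their proof centers each cluster at its empirical mean,
applies the anisotropic local law of \citet{KY}, and restores the means with two
Woodbury expansions. The empirical means are not independent of the resolvent,
and the resulting bilinear forms are controlled by a second-moment calculation
that leaves out up to four observations. The ridgeless case further relies on
a quoted lower bound for the nonzero singular values of a shifted random
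matrix. We show that centering, the local law, the four-index calculation and
the singular value bound can all be dropped.

\subsection{Summary of Contributions}

\paragraph{One calculation for all positive penalties.}
A mean of bounded norm changes the normalized quadratic form in the
Sherman--Morrison denominator by only $O(1/n)$ in $L^2$. All observations
therefore have asymptotically the same denominator, whichever cluster they come
from, and the means enter only through the expected Gram matrix. This leaves a
single monotone equation in one real unknown. The resulting
Lemma~\ref{lem:ridge} applies equally to one cluster and to the pooled sample,
and to fixed and random effects. The cross terms of the ensemble follow by
conditioning.

\paragraph{The ridgeless limit from distances.}
To remove the penalty we need only two averaged bounds on the pseudoinverse of
the Gram matrix. Both are read off from the distance of each row of a random
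matrix to the span of the others (Lemma~\ref{lem:pinv}).

\paragraph{Scope.}
We prove both risk theorems in full, including the fixed-effects and ridgeless
ensembles, for which \citet{RM} omit the details. We also derive their results
on optimal weighting and on the comparison of the two procedures. The strict
advantage of optimally tuned pooling is obtained for every number of clusters
$K\ge2$.

\subsection{Related Work}

The formulas proved here are due to \citet{RM}. Our contribution is the proof,
whose ingredients come from three lines of work.

\paragraph{Risk of ridge regression and of its averages.}
For centered designs, \citet{DW} and \citet{HMRT} compute the risk of a single
fit, and \citet{DS} and \citet{PDK} that of averaged fits. We borrow from this
literature the bias--variance decomposition and the device of obtaining a
squared resolvent by differentiation. We also use the standard parametrization
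by an effective penalty; see, for example, \citet{CM}. The lower bound in our
comparison for general $K$ corresponds to allowing unconstrained weights, the
case studied by \citet{DS}.

\paragraph{Deterministic equivalents.}
The combination of Sherman--Morrison with a martingale variance bound is
classical \citep{BZ,Yaskov}, and bilinear forms in non-centered models were
studied by \citet{HLNV}. Closest to Lemma~\ref{lem:ridge} is \citet{LC}. From
them we take two ideas: to work with uncentered second moments, and to define a
provisional equivalent through the expected resolvent. \citet{Louart} proves
quantitative equivalents for general second-moment profiles and applies them to
ridge regression. The positive-penalty formulas could also be deduced from that
theory, which goes through a system of $n$ coupled equations and its stability
analysis. In the present model, two lines about a monotone function replace
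that analysis. \citet{SD} treat centered designs under fourth moments. The
estimates in these last two papers keep the penalty away from zero.

\paragraph{Small singular values.}
Ridgeless limits are usually justified by a lower bound on the smallest
singular value. For matrices with i.i.d.\ entries and an arbitrary shift,
\citet{Tikhomirov} proves such a bound by a net argument. We use instead the
negative second moment identity of \citet{TV}, together with its off-diagonal
companion, the classical formula for partial correlations.

\section{Main Results}

We first fix the model, then state the results for the ensemble and for the
pooled estimator, and finally compare them. All proofs are in the Appendix.

\subsection{Setup}

Cluster $\ell\in\{1,\dots,K\}$ has design $X_\ell\in\mathbb R^{n_\ell\times p}$
and outcome vector $Y_\ell$. The index $0$ denotes the stacked data, so that
$n_0=\sum_{\ell\ge1}n_\ell$. For $\ell\ge0$ and a penalty
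$\lambda_\ell=n_\ell\rho_\ell\ge0$, put
\[
\hat\beta_\ell=(X_\ell^\top X_\ell+\lambda_\ell I)^+X_\ell^\top Y_\ell ,
\]
where $+$ denotes the pseudoinverse. The choice $\rho_\ell=0$ gives the
ridgeless estimator. We write $\|\cdot\|$ for the Euclidean and operator norms,
and $\|\cdot\|_F$ and $\|\cdot\|_1$ for the Frobenius and trace norms.

\begin{assumption}\label{ass}
The numbers $K$, $L$ and $\eta\in(0,1]$ are fixed.
\begin{enumerate}
\item[(i)] \textbf{Covariates:} The rows of $X_\ell$, $\ell\ge1$, are
$\mu_\ell+\Sigma^{1/2}z_{i,\ell}$, with $\|\mu_\ell\|\le L$ and
$\eta I\preceq\Sigma\preceq\eta^{-1}I$. All coordinates of all the $z_{i,\ell}$
are independent, with mean $0$, variance $1$ and subgaussian norm at most $L$.
\item[(ii)] \textbf{Outcomes:} $Y_\ell=X_\ell\beta+\varepsilon_\ell$. The errors
are independent of each other and of the designs, with mean $0$ and variance
$\se$.
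\item[(iii)] \textbf{Test point:}
$y^\star=\beta^\top x^\star+\varepsilon^\star$, where $x^\star$ and
$\varepsilon^\star$ are centered, are independent of each other and of the
training data, and have variances $I$ and $\sigma_\star^2$.
\item[(iv)] \textbf{Asymptotics:} For $\ell\ge0$, $n_\ell\to\infty$,
$p/n_\ell\to\gamma_\ell\in[0,\infty)$, and $\rho_\ell$ is fixed.
\end{enumerate}
\end{assumption}

Under \emph{fixed effects}, $\beta$ is deterministic with bounded norm. Under
\emph{random effects}, $p\to\infty$ and $\beta$ is independent of all covariates
and errors, with mean $0$ and variance $\tau^2I/p$. For convex weights
$w=(w_1,\dots,w_K)$, the two risks are
\[
R_{\rm ens}(w)=\E\Big[\Big(y^\star-\sum_{\ell=1}^K
w_\ell\hat\beta_\ell^\top x^\star\Big)^2\,\Big|\,X_0\Big],
\qquad
R_{\rm pool}=\E\big[(y^\star-\hat\beta_0^\top x^\star)^2\mid X_0\big].
\]

We keep the deterministic quantities of \citet{RM}. Let $F$ be the empirical
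spectral distribution of $\Sigma$, which need not converge. For $\rho>0$, let
$m=m_\gamma(\rho)$ be the positive solution of
$1/m=\rho+\gamma\int x(1+xm)^{-1}dF(x)$. With primes denoting derivatives in
$\rho$, define
\begin{gather*}
Q=\{\rho(I+m\Sigma)\}^{-1},\qquad a=\tfrac1p\Tr Q,\qquad
s=\tfrac1p\Tr(\Sigma Q),\qquad V=\gamma(a+\rho a'),\\
\cK=Q-QU\big[(1+\gamma s)I+U^\top QU\big]^{-1}U^\top Q .
\end{gather*}
A subscript $\ell$ means evaluation at
$(\gamma,\rho,U)=(\gamma_\ell,\rho_\ell,U_\ell)$. Here $U_\ell=\mu_\ell$ for
$\ell\ge1$, and $U_0=[\sqrt{\pi_1}\mu_1,\dots,\sqrt{\pi_K}\mu_K]$ when
$n_\ell/n_0\to\pi_\ell$. Our starting point is the identity
\begin{equation}\label{eq:key}
\cK=\big[\rho\{I+m(\Sigma+UU^\top)\}\big]^{-1},
\end{equation}
verified in Appendix~\ref{app:det}. It says that $\cK$ is obtained from $Q$ by
substituting the second-moment matrix for $\Sigma$, with $m$ unchanged.

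\begin{remark}
We make explicit some conventions of \citet{RM}. The coordinates have unit
variance, and errors in conditional risks vanish in probability. The condition
$p\to\infty$ is automatic when $\gamma_\ell>0$, the range in which they define
$m_\gamma$. Their ridgeless claims are understood in the nontrivial sense, as
limits of the deterministic formulas. We also correct two slips: the factor
$\tau^2$ printed in their fixed-effects Theorem 2.5(2) should be absent, and the
ratio in their Corollary 2.6(3a) is a ratio of excess risks $R-\sigma_\star^2$.
\end{remark}

\subsection{Analysis of the Ensemble}

The first result is Theorem 2.3 of \citet{RM}.

\begin{theorem}\label{thm:ens}
Let Assumption~\ref{ass} hold. In parts 1 and 2, let $\rho_1,\dots,\rho_K>0$.
\begin{enumerate}
\item Under random effects,
\[
R_{\rm ens}(w)=\sigma_\star^2
+\sum_{\ell=1}^K w_\ell^2\{-\tau^2\rho_\ell^2a_\ell'+\se V_\ell\}
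+2\tau^2\sum_{\ell<j}w_\ell w_j\rho_\ell\rho_j\tfrac1p\Tr(Q_\ell Q_j)+\oP.
\]
\item Under fixed effects,
\[
R_{\rm ens}(w)=\sigma_\star^2
+\sum_{\ell=1}^K w_\ell^2\{-\rho_\ell^2\beta^\top\cK_\ell'\beta+\se V_\ell\}
+2\sum_{\ell<j}w_\ell w_j\rho_\ell\rho_j\beta^\top\cK_\ell\cK_j\beta+\oP.
\]
\item If some or all penalties are zero, both formulas hold with the
deterministic expression replaced by its limit as those $\rho_\ell\downarrow0$.
This limit is infinite exactly when some cluster has $\rho_\ell=0$,
$\gamma_\ell=1$ and $w_\ell\se>0$. In that case $R_{\rm ens}(w)\to\infty$ in
probability.
\end{enumerate}
If no cluster has both $\rho_\ell=0$ and $\gamma_\ell=1$, the errors are uniform
in $w$.
\end{theorem}

Uniformity in $w$ lets us optimize the weights, which gives their Theorem 2.4.

\begin{theorem}\label{thm:opt}
Let Assumption~\ref{ass} hold with random effects, and let $\tau^2$, $\se$ and
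all $\gamma_\ell$ be positive. Put $\alpha=\se/\tau^2$. The optimal penalty for
each individual fit is $\lambda_\ell=\alpha p$, which corresponds in the limit to
$\rho_\ell=\alpha\gamma_\ell$. At these values define the $K\times K$ matrix $A$
by
\[
A_{\ell\ell}=-\tau^2\rho_\ell^2a_\ell'+\se V_\ell,\qquad
A_{\ell j}=\tau^2\rho_\ell\rho_j\tfrac1p\Tr(Q_\ell Q_j)\quad(\ell\ne j).
\]
\begin{enumerate}
\item The ensemble of optimally tuned fits has risk
$\sigma_\star^2+w^\top Aw+\oP$.
\item $A$ is positive definite. If the minimizer of $w^\top Aw$ subject to
$\mathbf 1^\top w=1$ is nonnegative, then the risk under the best convex weights
is $\sigma_\star^2+(\mathbf 1^\top A^{-1}\mathbf 1)^{-1}+\oP$.
\end{enumerate}
\end{theorem}

\subsection{Analysis of the Pooled Estimator}

The next result is Theorem 2.5 of \citet{RM}.

\begin{theorem}\label{thm:pool}
Let Assumption~\ref{ass} hold with $n_\ell/n_0\to\pi_\ell$. In parts 1 and 2,
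let $\rho_0>0$.
\begin{enumerate}
\item Under random effects,
$R_{\rm pool}=\sigma_\star^2-\tau^2\rho_0^2a_0'+\se V_0+\oP$.
\item Under fixed effects,
$R_{\rm pool}=\sigma_\star^2-\rho_0^2\beta^\top\cK_0'\beta+\se V_0+\oP$.
\item For $\rho_0=0$, both formulas hold with the deterministic expression
replaced by its limit as $\rho_0\downarrow0$. This limit is infinite exactly
when $\gamma_0=1$ and $\se>0$. In that case $R_{\rm pool}\to\infty$ in
probability.
\end{enumerate}
\end{theorem}

\subsection{Comparison of the Two Procedures}

Under random effects, a weak comparison needs no asymptotics. Pooled ridge with
$\lambda_0=\alpha p$ is the classical best linear predictor of $\beta$; see
\eqref{eq:blp}. Every ensemble is linear in $Y_0$, so none has smaller risk,
whatever the designs. The risk formulas quantify the gap. The following
statement contains Corollary 2.6 of \citet{RM}, and shows that the criterion in
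its first part is always met.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:opt}, let $\Sigma=I$ and $K\ge2$. For
$\ell\ge0$, let $\kappa_\ell$ be the positive root of
$x^2+(\alpha-1+\gamma_\ell^{-1})x-\alpha$. Put
$\kappa=(\kappa_1,\dots,\kappa_K)^\top$ and
$B=\operatorname{diag}\{\kappa_\ell(1-\kappa_\ell)\}_{\ell=1}^K+\kappa\kappa^\top$.
\begin{enumerate}
\item With optimal tuning and optimal convex weights, the excess risks of the
pooled estimator and of the ensemble converge in probability to
$\tau^2\kappa_0$ and $\tau^2\min_w w^\top Bw$, respectively. Moreover,
$\kappa_0<\min_w w^\top Bw$.
\item For $K=2$, the ratio of the second limit to the first is
\[
\frac{\kappa_1\kappa_2(1-\kappa_1\kappa_2)}
{\kappa_0(\kappa_1+\kappa_2-2\kappa_1\kappa_2)}>1 .
\]
\item Let $K=2$, $n_1=n_2$ and $\gamma=\gamma_0$, and use ridgeless fits with
optimal convex weights. If $\gamma<1/2$, the ratio of ensemble to pooled excess
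risk tends to $(1-\gamma)/(1-2\gamma)>1$. If $\gamma>1$, the ensemble has
strictly larger limiting risk if and only if
\[
\alpha<\frac{(2\gamma+1)(2\gamma-1)(\gamma-1)}{4\gamma^2(3\gamma-1)} .
\]
\end{enumerate}
\end{corollary}

\section{Discussion}

Identity \eqref{eq:key} explains the role of the cluster means. They add a
matrix of bounded trace to the second moment and leave the effective penalty
$1/m$ unchanged. A fixed direction $\beta$ can detect such a perturbation, but a
normalized trace cannot. The means therefore appear in the fixed-effects bias,
and in neither the variance nor the random-effects bias.

\paragraph{Limitations and future work.}
For positive penalties the proof uses only bounded fourth moments.
Subgaussianity is used once, in Lemma~\ref{lem:pinv}. The reduction to one
scalar equation relies on a common covariance: pooling clusters with different
covariances leads in general to a coupled system, as in \citet{Louart}. At the
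interpolation threshold we prove that the risk diverges, but we do not
determine the rate.

\begin{thebibliography}{99}

\bibitem[Bai and Zhou(2008)]{BZ}
Z.~Bai and W.~Zhou. Large sample covariance matrices without independence
structures in columns. \emph{Statistica Sinica}, 18, 2008.

\bibitem[Boucheron et~al.(2013)]{BLM}
S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[Cheng and Montanari(2024)]{CM}
C.~Cheng and A.~Montanari. Dimension free ridge regression. \emph{Annals of
Statistics}, 52, 2024.

\bibitem[Dobriban and Sheng(2020)]{DS}
E.~Dobriban and Y.~Sheng. WONDER: Weighted one-shot distributed ridge
regression in high dimensions. \emph{Journal of Machine Learning Research}, 21,
2020.

\bibitem[Dobriban and Wager(2018)]{DW}
E.~Dobriban and S.~Wager. High-dimensional asymptotics of prediction: Ridge
regression and classification. \emph{Annals of Statistics}, 46, 2018.

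\bibitem[Hachem et~al.(2013)]{HLNV}
W.~Hachem, P.~Loubaton, J.~Najim, and P.~Vallet. On bilinear forms based on the
resolvent of large random matrices. \emph{Annales de l'Institut Henri
Poincar\'e, Probabilit\'es et Statistiques}, 49, 2013.

\bibitem[Hastie et~al.(2022)]{HMRT}
T.~Hastie, A.~Montanari, S.~Rosset, and R.~J. Tibshirani. Surprises in
high-dimensional ridgeless least squares interpolation. \emph{Annals of
Statistics}, 50, 2022.

\bibitem[Knowles and Yin(2017)]{KY}
A.~Knowles and J.~Yin. Anisotropic local laws for random matrices.
\emph{Probability Theory and Related Fields}, 169, 2017.

\bibitem[Louart(2026)]{Louart}
C.~Louart. Resolvent convergence under heterogeneous second-moment profiles and
quadratic-form control. arXiv:2109.02644, revised version, 2026.

\bibitem[Louart and Couillet(2018)]{LC}
C.~Louart and R.~Couillet. Concentration of measure and large random matrices
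with an application to sample covariance matrices. arXiv:1805.08295, 2018.

\bibitem[Patil et~al.(2023)]{PDK}
P.~Patil, J.-H. Du, and A.~K. Kuchibhotla. Bagging in overparameterized
learning: Risk characterization and risk monotonization. \emph{Journal of
Machine Learning Research}, 24, 2023.

\bibitem[Ramchandran and Mukherjee(2026)]{RM}
M.~Ramchandran and R.~Mukherjee. Pooling versus ensembling for ridge regression
under covariate shift. arXiv:2608.01641, 2026.

\bibitem[Rudelson and Vershynin(2013)]{RV}
M.~Rudelson and R.~Vershynin. Hanson--Wright inequality and sub-gaussian
concentration. \emph{Electronic Communications in Probability}, 18, 2013.
arXiv:1306.2872.

\bibitem[Stark and D\"ornemann(2026)]{SD}
T.~Stark and N.~D\"ornemann. Quantitative resolvent calculus for sample
covariance matrices. arXiv:2610.33087, 2026.

\bibitem[Tao and Vu(2010)]{TV}
T.~Tao and V.~Vu. Random matrices: Universality of ESDs and the circular law.
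With an appendix by M.~Krishnapur. \emph{Annals of Probability}, 38, 2010.

\bibitem[Tikhomirov(2016)]{Tikhomirov}
K.~Tikhomirov. The smallest singular value of random rectangular matrices with
no moment assumptions on entries. \emph{Israel Journal of Mathematics}, 212,
2016.

\bibitem[Yaskov(2016)]{Yaskov}
P.~Yaskov. A short proof of the Marchenko--Pastur theorem. \emph{Comptes Rendus
Math\'ematique}, 354, 2016.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Background Results}

We quote two inequalities.

\begin{proposition}[{Efron--Stein; \citealp[Section 3.1]{BLM}}]\label{prop:es}
Let $g$ and $g_1,\dots,g_n$ be square-integrable functions of independent
variables $x_1,\dots,x_n$, where $g_i$ does not depend on $x_i$. Then
$\operatorname{Var}g\le\sum_i\E(g-g_i)^2$.
\end{proposition}

\begin{proposition}[{\citealp[Corollary 2.4]{RV}}]\label{prop:sb}
Let $z$ have independent coordinates with mean $0$, variance $1$ and
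subgaussian norm at most $L$. There is $c_L>0$, depending only on $L$, such that
for every deterministic matrix $M\neq0$ and vector $y$,
\[
\P\big(\|Mz-y\|<\tfrac12\|M\|_F\big)\le2\exp\big(-c_L\|M\|_F^2/\|M\|^2\big).
\]
\end{proposition}

Below, $c$ denotes a constant that does not depend on the dimensions, and $u,v$
denote deterministic unit vectors. For deterministic symmetric $M$, expanding
the square gives
\[
\operatorname{Var}(z^\top Mz)
=2\sum_{j\ne k}M_{jk}^2+\sum_j(\E z_j^4-1)M_{jj}^2\le c\|M\|_F^2 .
\]
For a row $x=\mu+\Sigma^{1/2}z$, the terms of $x^\top Mx$ that contain $\mu$
have $L^2$ norm at most $c\|M\|$. Hence
\begin{equation}\label{eq:mom}
\|x^\top Mx-\Tr(\Sigma M)\|_{L^2}\le c\|M\|_F,\qquad \|u^\top x\|_{L^4}\le c,
\end{equation}
where the second bound follows from the first with $M=uu^\top$.

For random $p\times p$ matrices, define the norm
\[
\|M\|_\circ=\sup_{u,v}\|u^\top Mv\|_{L^2},
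\]
and write $M\approx N$ if $\|M-N\|_\circ\to0$. Diagonalizing $\Theta$ and
conditioning on $N$, respectively, give
\begin{align}
\|\Tr(\Theta M)\|_{L^2}&\le\Tr(\Theta)\,\|M\|_\circ
&&\text{for deterministic }\Theta\succeq0,\label{eq:tr}\\
\|MN\|_\circ,\ \|NM\|_\circ&\le\|M\|_\circ
&&\text{for $N$ independent of $M$ with }\|N\|\le1.\label{eq:prod}
\end{align}

\subsection{The Deterministic Quantities}\label{app:det}

In this subsection and the next, we fix $\ell\in\{0,\dots,K\}$ and drop it from
the notation. Put
\[
t=1/m,\qquad C=\Sigma+UU^\top,\qquad T(\rho)=t(C+tI)^{-1}.
\]
The equation for $m$ becomes
\begin{equation}\label{eq:fp}
f(t):=\frac\rho t+\gamma\int\frac{x}{x+t}\,dF(x)=1 .
\end{equation}
It has exactly one positive root, because $f$ decreases strictly from $\infty$
to $0$. Since $Q=(t/\rho)(\Sigma+tI)^{-1}$, equation \eqref{eq:fp} says that
$1+\gamma s=t/\rho$. By Woodbury's identity,
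$\cK=\{Q^{-1}+(\rho/t)UU^\top\}^{-1}=T/\rho$. This proves \eqref{eq:key}, and so
\begin{equation}\label{eq:dict}
\rho\cK=T,\qquad -\rho^2\cK'=T-\rho T'.
\end{equation}
Since $\|U\|_F\le L$, the resolvent identity also gives
\begin{equation}\label{eq:nuc}
\|(C+yI)^{-1}-(\Sigma+yI)^{-1}\|_1\le L^2/\eta^2\qquad(y\ge0).
\end{equation}

\begin{lemma}\label{lem:det}
The following hold uniformly in $n$.
\begin{enumerate}
\item[(a)] $T$, $T'$ and $V$ are bounded and Lipschitz on compact subintervals
of $(0,\infty)$. If $\gamma\ne1$, this also holds on $(0,1]$.
\item[(b)] As $\rho\downarrow0$, $\rho T'\to0$, and $T$ and $V$ tend to limits
$T(0)$ and $V(0)$. We have $T(0)=0$ if $\gamma\le1$, and $V(0)=\infty$ if and
only if $\gamma=1$. We set $\rho T'=0$ at $\rho=0$.
\item[(c)] For fixed $\rho\ge0$, replacing $U$ by $0$ changes $T$ and $\rho T'$
by $O(1)$ in trace norm.
\end{enumerate}
\end{lemma}

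\begin{proof}
Differentiating $\rho=t-\gamma\int xt(x+t)^{-1}dF$, and using
$V=\gamma(\rho a)'$, we get
\begin{equation}\label{eq:der}
\frac1{t'}=D:=1-\gamma\int\frac{x^2\,dF}{(x+t)^2},\qquad
T'=\frac{C(C+tI)^{-2}}{D},\qquad
V=\frac\gamma D\int\frac{x\,dF}{(x+t)^2}.
\end{equation}
On the support of $F$ we have $\eta/(\eta+t)\le x/(x+t)\le1/(1+\eta t)$. Thus
\eqref{eq:fp} yields
\[
\max\{\rho,(\gamma-1)\eta\}\le t\le\rho+\gamma/\eta,\qquad
D\ge\max\Big\{1-\gamma,\ \frac{\eta t}{1+\eta t}\Big\}.
\]
On the intervals in (a), $D$ is therefore bounded below, and $t$ is bounded and
Lipschitz in $\rho$. The matrix $(C+tI)^{-1}$ and the integrals in
\eqref{eq:der} are bounded Lipschitz functions of $t\ge0$. This proves (a).

For $\gamma\neq1$, part (b) follows from (a), together with
$t\le\rho/(1-\gamma)$ when $\gamma<1$. For $\gamma=1$ and $\rho\le1$,
\[
\rho=t^2\int\frac{dF}{x+t}\asymp t^2,\qquad
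D=t\int\frac{2x+t}{(x+t)^2}\,dF\asymp t .
\]
Hence $\|T\|+\|\rho T'\|=O(\sqrt\rho)$ and $V\asymp\rho^{-1/2}$, which completes
(b). Part (c) follows from \eqref{eq:nuc}, because $t$ and $D$ do not depend on
$U$ and $C(C+tI)^{-2}=(C+tI)^{-1}-t(C+tI)^{-2}$.
\end{proof}

\subsection{Analysis of a Single Fit}

Let $x_1,\dots,x_n$ be the rows of $X$, and let $S=X^\top X/n$. Whether $X$ is
one cluster or the pooled sample, $\|\E S-C\|\to0$. Define
\[
H(\rho)=\rho(S+\rho I)^{-1}\ \ (\rho>0),\qquad H(0)=I-S^+S,\qquad
\widehat V(\rho)=\frac1n\sum_{\xi>0}\frac{\xi}{(\xi+\rho)^2},
\]
where $\xi$ runs over the eigenvalues of $S$, with multiplicity. Note that
$0\preceq H\preceq I$. We shall prove that, for every fixed $\rho\ge0$,
\begin{equation}\label{eq:goal}
H\approx T,\qquad H^2\approx T-\rho T',\qquad \widehat V=V+\oP .
\end{equation}
When $V=\infty$, the last statement means that $\widehat V\to\infty$ in
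probability.

\paragraph{Ridge-regularized estimator.}
In the next proof, constants may depend on $\rho$.

\begin{lemma}\label{lem:ridge}
The relations \eqref{eq:goal} hold for $\rho>0$.
\end{lemma}

\begin{proof}
Let $H_i=\rho(S-x_ix_i^\top/n+\rho I)^{-1}$, a contraction independent of
$x_i$. Put
\[
t_i=\rho+\tfrac1n x_i^\top H_ix_i,\qquad
\bar t=\rho+\tfrac1n\Tr(\Sigma\,\E H).
\]
Both are at least $\rho$. The Sherman--Morrison formula gives the first
identity below, and hence $Hx_i=\rho H_ix_i/t_i$. The second then follows from
$I-H=HS/\rho$:
\begin{equation}\label{eq:sm}
H_i-H=\frac{H_ix_ix_i^\top H_i}{nt_i},\qquad
I-H=\frac1n\sum_{i=1}^n\frac{H_ix_ix_i^\top}{t_i}.
\end{equation}

\emph{Fluctuations.} By the first identity and \eqref{eq:mom}, applied
conditionally on $H_i$, we have $\|H_i-H\|_\circ\le c/n$.
Proposition~\ref{prop:es} with $g=u^\top Hv$ and $g_i=u^\top H_iv$ then gives
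$\|H-\E H\|_\circ\le cn^{-1/2}$. By \eqref{eq:mom} and \eqref{eq:tr},
\[
\|t_i-\bar t\|_{L^2}
\le\tfrac1n\|x_i^\top H_ix_i-\Tr(\Sigma H_i)\|_{L^2}
+\tfrac1n\Tr(\Sigma)\,\|H_i-\E H\|_\circ\le cn^{-1/2}.
\]

\emph{The mean.} Take expectations in the second identity of \eqref{eq:sm}. We
have $|1/t_i-1/\bar t|\le|t_i-\bar t|/\rho^2$, and
$\|H_ix_ix_i^\top\|_\circ\le c$ by \eqref{eq:mom}. By Cauchy--Schwarz, replacing
each $t_i$ by $\bar t$ costs $O(n^{-1/2})$ in operator norm. Independence now
gives
\[
I-\E H=\frac1{n\bar t}\sum_i(\E H_i)\,\E(x_ix_i^\top)+o(1)
=\frac{(\E H)\,C}{\bar t}+o(1).
\]
Therefore $\E H=(I+C/\bar t)^{-1}+o(1)$ in operator norm.

\emph{The scalar.} Substitute this into the definition of $\bar t$, divide by
$\bar t$, and use \eqref{eq:nuc}. The result is $f(\bar t)=1+o(1)$. Both terms
of $f$ are nonincreasing, so
\[
\rho\,|1/\bar t-1/t|\le|f(\bar t)-f(t)|\to0 .
\]
Since $\|C\|$ is bounded, $\|\E H-T\|\to0$. Thus $H\approx T$.

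\emph{The derivative.} We have $H'=S(S+\rho I)^{-2}$ and $\|H''\|\le2/\rho^2$.
Together with Lemma~\ref{lem:det}(a), this gives, for $0<h\le1$,
\[
\|(H'-T')(\rho)\|_\circ\le
h^{-1}\|(H-T)(\rho+h)-(H-T)(\rho)\|_\circ+ch .
\]
Letting $n\to\infty$ and then $h\downarrow0$ shows that $H'\approx T'$. Hence
$H^2=H-\rho H'\approx T-\rho T'$. Finally, \eqref{eq:tr} and
Lemma~\ref{lem:det}(c) give
$\widehat V=\frac1n\Tr H'=\frac pn(\rho a)'+\oP=V+\oP$.
\end{proof}

\paragraph{Ridgeless estimator.}
Two bounds on $S^+$ allow us to send the penalty to zero.

\begin{lemma}\label{lem:pinv}
If $\gamma\ne1$, there are events $\Omega$ with $\P(\Omega)\to1$ such that
$\E[\mathbf 1_\Omega\|S^+\|_F^2]\le cn$. If $\gamma>1$, then also
$\sup_u\E[\mathbf 1_\Omega\,u^\top S^+u]\le c$.
\end{lemma}

\begin{proof}
Let $W=X$ if $\gamma>1$, and $W=\Sigma^{-1/2}X^\top$ if $\gamma<1$. For large
$n$, this is a $d\times N$ matrix with $d\le n$, $N\le cn$ and $N-d\ge n/c$. Its
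rows $r_i$ are independent. Each has the form $\E r_i+\Lambda^{1/2}\zeta_i$,
where $\Lambda$ is $\Sigma$ or $I_n$ and $\zeta_i$ is as in
Proposition~\ref{prop:sb}. The numbers $b_i=\|\E r_ir_i^\top\|$ satisfy
$\sum_ib_i\le d/\eta+\|\E W\|_F^2\le cn$.

Let $P_i$ project onto the orthogonal complement of the rows other than $r_i$,
and put $\delta_i=\|P_ir_i\|^2$. Condition on those rows and apply
Proposition~\ref{prop:sb} to $M=P_i\Lambda^{1/2}$, for which
$\|M\|_F^2\ge\eta(N-d)$ and $\|M\|^2\le1/\eta$. By a union bound,
\[
\Omega=\big\{\min_i\delta_i\ge\eta(N-d)/4\big\}
\]
has probability tending to one.

On $\Omega$ the matrix $\Gamma=WW^\top$ is invertible, and the Schur complement
formula gives $(\Gamma^{-1})_{ii}=1/\delta_i$. For $i\ne k$, let $P_{ik}$
project onto the orthogonal complement of the rows other than $r_i,r_k$. By the
same formula, the $\{i,k\}$ block of $\Gamma^{-1}$ is the inverse of the Gram
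matrix of $P_{ik}r_i$ and $P_{ik}r_k$. That Gram matrix has determinant
$\delta_i\|P_{ik}r_k\|^2\ge\delta_i\delta_k$, so
\[
|(\Gamma^{-1})_{ik}|\le\frac{|r_i^\top P_{ik}r_k|}{\delta_i\delta_k}.
\]
Since $r_i$ is independent of $P_{ik}r_k$, we have
$\E(r_i^\top P_{ik}r_k)^2\le b_i\E\|r_k\|^2\le Nb_ib_k$. Therefore
\[
\E[\mathbf 1_\Omega\|\Gamma^{-1}\|_F^2]
\le\frac{cd}{n^2}+\frac{cN}{n^4}\Big(\sum_ib_i\Big)^2\le\frac cn .
\]
If $\gamma>1$, then $\|S^+\|_F=n\|\Gamma^{-1}\|_F$. If $\gamma<1$, then
$S^+=n\Sigma^{-1/2}\Gamma^{-1}\Sigma^{-1/2}$. This proves the first bound.

For $\gamma>1$, on $\Omega$, the $i$th column of $X^+$ is $P_ix_i/\delta_i$.
Indeed, this vector lies in the row space of $X$, and $X$ maps it to the $i$th
coordinate vector. Since $S^+=nX^+(X^+)^\top$, \eqref{eq:mom} gives
\[
\E[\mathbf 1_\Omega\,u^\top S^+u]\le\frac cn\sum_i\E(u^\top P_ix_i)^2\le c .
\qedhere
\]
\end{proof}

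\begin{lemma}\label{lem:zero}
The relations \eqref{eq:goal} hold for $\rho=0$.
\end{lemma}

\begin{proof}
For $\rho>0$, the matrix $\Delta=H(\rho)-H(0)$ satisfies
$0\preceq\Delta\preceq H(\rho)\preceq I$ and $\Delta\preceq\rho S^+$. In
particular $(u^\top\Delta v)^2\le u^\top\Delta u$. Lemmas~\ref{lem:ridge}
and~\ref{lem:pinv} give
\[
\|\Delta\|_\circ^2\le\sup_u\E\,u^\top\Delta u\le
\begin{cases}
\|T(\rho)\|+o(1),&\gamma\le1,\\
c\rho+\P(\Omega^c),&\gamma>1,
\end{cases}
\]
with $c$ independent of $\rho$. Let $n\to\infty$ and then $\rho\downarrow0$. By
Lemma~\ref{lem:ridge} and Lemma~\ref{lem:det}(b), we obtain
$H(0)^2=H(0)\approx T(0)$.

For the variance, $0\le1/\xi-\xi/(\xi+\rho)^2\le2\rho/\xi^2$ implies
\[
\widehat V(\rho)\le\widehat V(0)\le\widehat V(\rho)+\frac{2\rho}n\|S^+\|_F^2 .
\]
If $\gamma\ne1$, then $\|S^+\|_F^2/n$ is bounded in probability by
Lemma~\ref{lem:pinv}, and the same two limits give $\widehat V(0)=V(0)+\oP$. If
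$\gamma=1$, the left inequality and Lemma~\ref{lem:det}(b) give
$\widehat V(0)\to\infty$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pool}}

From now on, subscripts again index samples. Let $\Theta=\E\beta\beta^\top$,
which has bounded trace under either model for $\beta$. For $\rho_\ell\ge0$,
\begin{equation}\label{eq:err}
\hat\beta_\ell-\beta
=-H_\ell\beta+n_\ell^{-1}(S_\ell+\rho_\ell I)^+X_\ell^\top\varepsilon_\ell .
\end{equation}
Given the designs and $\beta$, the last term is centered and has expected
squared norm $\se\widehat V_\ell$. By \eqref{eq:goal} and \eqref{eq:tr},
\[
R_{\rm pool}-\sigma_\star^2=\Tr(\Theta H_0^2)+\se\widehat V_0
=\Tr\{\Theta(T_0-\rho_0T_0')\}+\se V_0+\oP .
\]
For $\Theta=\beta\beta^\top$, this is part 2, by \eqref{eq:dict}. For
$\Theta=\tau^2I/p$, Lemma~\ref{lem:det}(c) lets us replace $U_0$ by $0$, and thus
$\cK_0$ by $Q_0$, at a cost of $O(1/p)$. This gives part 1. The argument includes
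$\rho_0=0$, where the deterministic quantities are the limits in
Lemma~\ref{lem:det}(b). This gives part 3. \qed

\subsection{Proof of Theorem \ref{thm:ens}}

The errors of different clusters are independent, so \eqref{eq:err} gives
\begin{equation}\label{eq:ens}
R_{\rm ens}(w)-\sigma_\star^2
=\sum_{\ell,j=1}^K w_\ell w_j\Tr(\Theta H_\ell H_j)
+\se\sum_{\ell=1}^K w_\ell^2\widehat V_\ell .
\end{equation}
The terms with $\ell=j$ and the variance terms are covered by \eqref{eq:goal}.
For $\ell\ne j$, the matrices $H_\ell$ and $H_j$ are independent contractions,
and $\|T_\ell\|\le1$. By \eqref{eq:prod},
\[
H_\ell H_j-T_\ell T_j=(H_\ell-T_\ell)H_j+T_\ell(H_j-T_j)\approx0 .
\]
All three parts now follow from \eqref{eq:tr}, \eqref{eq:dict} and
Lemma~\ref{lem:det}(b,c), with the same two choices of $\Theta$ as above. When
every $V_\ell$ is finite, we have approximated each of the finitely many
coefficients of the quadratic form \eqref{eq:ens} up to $\oP$. The error is then
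uniform in $w$. \qed

\subsection{Proof of Theorem \ref{thm:opt}}

For any design $X$, put $G=XX^\top+\alpha pI$ and $M^\star=X^\top G^{-1}$.
Completing the square shows that a linear estimator $MY$ has excess risk
\begin{equation}\label{eq:blp}
\frac{\tau^2}p\|MX-I\|_F^2+\se\|M\|_F^2
=\frac{\tau^2}p\Big\{\|(M-M^\star)G^{1/2}\|_F^2+\Tr(I-M^\star X)\Big\}.
\end{equation}
The minimizer $M^\star Y$ is ridge regression with penalty $\alpha p$. Since
$\|H'\|\le1/\rho$ and $\|H''\|\le2/\rho^2$, replacing $\alpha p/n_\ell$ by its
limit $\alpha\gamma_\ell>0$ changes the risks by $o(1)$. Part 1 now follows from
Theorem~\ref{thm:ens}, uniformly in $w$.

Because $\se\gamma_\ell=\tau^2\rho_\ell$, the derivatives in $A_{\ell\ell}$
cancel, leaving
\begin{equation}\label{eq:diag}
A_{\ell\ell}=\tau^2\rho_\ell a_\ell .
\end{equation}
Thus $pA/\tau^2$ is the Gram matrix of the matrices $\rho_\ell Q_\ell$ in the
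Frobenius inner product, plus a diagonal matrix with entries
$\Tr(\rho_\ell Q_\ell-\rho_\ell^2Q_\ell^2)>0$. So $A$ is positive definite. By
Cauchy--Schwarz, the minimum of $w^\top Aw$ subject to $\mathbf 1^\top w=1$ is
$(\mathbf 1^\top A^{-1}\mathbf 1)^{-1}$. Under the hypothesis of part 2 it is
attained at convex weights, and uniformity in $w$ finishes the proof. \qed

\subsection{Proof of Corollary \ref{cor}}

Let $\Sigma=I$ and $\rho_\ell=\alpha\gamma_\ell$, write $t_\ell=1/m_\ell$, and
set $\kappa_\ell=t_\ell/(1+t_\ell)\in(0,1)$. Then
$\rho_\ell Q_\ell=\kappa_\ell I$, and \eqref{eq:fp} becomes
\begin{equation}\label{eq:iso}
\frac1{\gamma_\ell}=\frac\alpha{t_\ell}+\frac1{1+t_\ell}
=\frac{\alpha+\kappa_\ell}{t_\ell}.
\end{equation}
Substituting $1/t_\ell=(1-\kappa_\ell)/\kappa_\ell$ shows that $\kappa_\ell$ is
the root in the statement. By \eqref{eq:diag}, $A=\tau^2B$. The same cancellation
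in Theorem~\ref{thm:pool} gives the pooled limit $\tau^2\kappa_0$.

In the rest of the proof, sums run over $1\le\ell\le K$. Since
$1/\gamma_0=\sum1/\gamma_\ell$ and the middle expression in \eqref{eq:iso}
decreases in $t_\ell$, we have $\kappa_0<\kappa_\ell$ for $\ell\ge1$. Therefore
\[
\frac1{t_0}=\sum\frac1{\gamma_\ell(\alpha+\kappa_0)}
>\sum\frac1{\gamma_\ell(\alpha+\kappa_\ell)}=\sum\frac1{t_\ell}.
\]
Cauchy--Schwarz, applied to $1=\kappa^\top w+\sum w_\ell(1-\kappa_\ell)$, gives
\[
1\le(w^\top Bw)\Big(1+\sum\frac1{t_\ell}\Big)
<(w^\top Bw)\Big(1+\frac1{t_0}\Big)=\frac{w^\top Bw}{\kappa_0}.
\]
This proves part 1.

For $K=2$, the minimizer on the line $w_1+w_2=1$ is proportional to
$\big(\kappa_2(1-\kappa_1),\kappa_1(1-\kappa_2)\big)$, which is positive. The
minimum is $\det B/(B_{11}+B_{22}-2B_{12})$, and part 2 follows.

For part 3, letting $\rho\downarrow0$ in \eqref{eq:fp} and \eqref{eq:der} gives
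\[
t\to(\gamma-1)_+,\qquad \rho Q\to(1-1/\gamma)_+I,\qquad
V(0)=\frac{\min(\gamma,1)}{|1-\gamma|}.
\]
Each cluster has aspect ratio $2\gamma$. The limiting ensemble risk is convex
and symmetric in $w$, so equal weights minimize it. For $\gamma<1/2$, the
limiting excess risks of the ensemble and the pooled estimator are
$\se\gamma/(1-2\gamma)$ and $\se\gamma/(1-\gamma)$. For $\gamma>1$, with
$q=1-1/(2\gamma)$, they are
\[
\tau^2\frac{q+q^2}2+\frac{\se}{2(2\gamma-1)}
\qquad\text{and}\qquad
\tau^2\Big(1-\frac1\gamma\Big)+\frac{\se}{\gamma-1}.
\]
The first minus the second equals
\[
\tau^2\frac{2\gamma+1}{8\gamma^2}-\se\frac{3\gamma-1}{2(\gamma-1)(2\gamma-1)},
\]
which is positive exactly under the stated condition on $\alpha$. \qed

\end{document}
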